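# Event-triggered stabilization of nonlinear plants below the entropy rate: an exact data-rate theorem for small disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered schemes for nonlinear plants are usually compared with the entropy rate of the linearization. We show that, for the long-run mean-square cost, this rate need not be the fundamental limit. We consider a smooth plant with controllable linearization, started near an equilibrium, confined to a bounded safe set, and controlled over a digital channel with bounded unknown delay. The critical rate is the information rate above which the cost can be made to vanish with the disturbance bound $M$. For every plant that passes an explicit, open and dense test on its first two derivatives, we compute this rate. It is the largest sum of the $k$ leading growth rates of the linearization, over those $k$ for which no admissible round trip turns a leading direction into a slower one. For analytic Hamiltonian plants that can visit a linearly controllable, nondegenerate energy minimum and return, the critical rate is zero, with no genericity assumption. In both classes, if the disturbance excites all modes, the optimal cost at rates strictly between the critical rate and the entropy rate has exact order $1/\ln(1/M)$.

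## I. Introduction

A sensor that chooses when to transmit sends information through both the content and the timing of its packets. A linear plant can therefore be stabilized with a payload rate below its entropy rate, the sum of the real parts of its unstable eigenvalues [2]–[4]. Payload and timing together must still supply that rate, as the data-rate theorem requires [5], [6].

The work [1] demonstrates this on an inverted pendulum. Its design transmits only the unstable coordinate, since the stable one needs no updates. It also gives a sufficient rate for scalar nonlinear plants and leaves multivariable nonlinear plants with uncertain parameters for future work. This raises two questions. How much information does such a plant really need? And are its stable modes irrelevant to the answer?

When state and input must remain in shrinking neighborhoods of the equilibrium, the answer is the entropy rate of the linearization [7]. The works [8], [9] study invariance of larger sets under uniform hyperbolicity, and [10] bounds the rate for practical stabilization from below by the divergence of the vector field. For stochastic criteria based on time averages, [11]–[13] obtain lower bounds from the Jacobian determinant, or from a block of it when the dynamics split. Rate–cost tradeoffs for nonlinear plants are also studied in [14]. At an equilibrium without such a splitting, volume bounds give the trace of the linearization, while known local designs use the entropy rate. For the pendulum of [1] these are 0 and 10.56 bits per second.

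We close this gap for the mean-square cost and small disturbances. The reason for the gap is that a nonlinear plant can move uncertainty into its stable modes. Holding a saddle for $t$ seconds multiplies small errors by $\operatorname{diag}(e^{\lambda t},e^{-\lambda t})$. Suppose that a short excursion then rotates the errors by a quarter turn. Two such cycles multiply the errors by $-I$, whatever the value of $t$. The plant is near the saddle almost all the time, yet no uncertainty accumulates.

Our first contribution determines exactly how far this mechanism goes, for an open and dense class of plants and every safe set (Theorem 1). The critical rate is always a partial sum of the growth rates of the linearization, and a reachability property decides which one. Our second contribution treats analytic Hamiltonian plants that can visit a stable rest position. Their critical rate is zero, whatever the number of unstable modes or actuators (Theorem 2). Our third contribution finds the order of the cost of operating below the entropy rate (Theorem 3).

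Several ingredients have earlier sources. Mixing expanding and contracting directions is the mechanism behind Newhouse's sinks [15] and the results of [16], [17] on Lyapunov exponents. It is related to stabilization by rotation [18]. The permutations that we attach to an open matrix semigroup come from the theory of San Martin and Tonelli [19]. The coding scheme is of the type used in [7], [8], and the channel count is close to that of [4]. The two converses use Yomdin theory in the manner of [20] and the Cantor-set disturbances of [21]. To our knowledge, Theorems 1–3 are new.

The Appendix contains the notation and all proofs.

## II. System model

### A. Plant dynamics

The plant is
$$\dot x=f(x,u,w),\qquad x\in\mathbb R^n,\quad u(t)\in U\subset\mathbb R^m,\quad |w(t)|\le M. \tag{1}$$
The disturbance $w$ may include external forces and time-varying parameter errors. The state must remain in a bounded open *safe set* $Q$ containing the origin. Let $A,B,D$ be the derivatives of $f$ at $(0,0,0)$ with respect to $x,u,w$.

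**Assumption 1.** The map $f$ is $C^\infty$ and $f(0,0,0)=0$. The set $U$ is compact with $0$ in its interior. The pair $(A,B)$ is controllable.

This assumption holds throughout. The initial state satisfies $|x(0)|\le r_0$. The radius $r_0>0$ is small, but depends on neither $M$ nor the rate (Appendix A).

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$, with real parts $\lambda_1\ge\dots\ge\lambda_n$. Put
$$\Lambda_k=\lambda_1+\dots+\lambda_k,\qquad \Lambda_0=0,\qquad h=\max_{0\le k\le n}\Lambda_k .$$
Thus $h$ is the entropy rate in nats per second.

### B. Communication channel

We use the channel of [1]. The sensor observes $x$ and sends packets at times of its choice. A packet is any nonempty binary string. It arrives intact after an unknown delay in $[0,\gamma]$, where $\gamma>0$, and the next packet cannot be sent before it arrives. Clocks are synchronized, and the sensor may be told the arrival times. The controller computes $u$ from the packets received and their arrival times. Sensor and controller are causal and deterministic, and otherwise arbitrary.

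If $b(t)$ bits have been sent by time $t$, the payload rate is $R_s=\limsup_{t\to\infty}b(t)/t$. Define
$$C(R)=R\ln2+\frac{(1+R\gamma)\ln(1+R\gamma)-R\gamma\ln(R\gamma)}{\gamma}. \tag{2}$$
This function is continuous and increasing, with $C(0)=0$. Its two terms measure the information in the payload and in the timing.

**Lemma 1.**
(a) Suppose each packet is delivered at the first multiple of $\gamma$ strictly after it is sent. Consider an interval of length $T$ whose endpoints are multiples of $\gamma$, and fix the past. By sending at most $RT$ bits, the sensor can induce at most $e^{C(R)T}$ control signals on this interval.

(b) If $C'<C(R)$ and $T$ is large, any one of $\lceil e^{C'T}\rceil$ messages can be delivered within $T$ seconds, for all delays, using at most $RT$ bits.

**Definition 1.** Let $J(R,M)$ be the infimum of the numbers $J$ for which some scheme guarantees, for all admissible initial states, disturbances and delays, that $x(t)\in Q$ for all $t$, that $R_s\le R$, and that
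$$\limsup_{T\to\infty}\frac1T\int_0^T\big(|x|^2+|u|^2\big)\,dt\le J .$$
The infimum of the empty set is $\infty$. A number $H\ge0$ is the *critical rate* if $\lim_{M\to0}J(R,M)=0$ whenever $C(R)>H$, and $J(R,0)>0$ whenever $C(R)<H$.

The infimal payload rate for vanishing cost is then $C^{-1}(H)$.

### C. Loops

A *loop* is a trajectory of (1) with $w=0$ and measurable input in $U$ that starts and ends at the origin and stays in $Q$. Its *cost* is $\int(|x|^2+|u|^2)\,dt$. Its *matrix* $\Phi$ is the derivative of the final state with respect to the initial state, with the input held fixed.

The loop matrices form a semigroup $S$. Holding the plant at the origin shows that $e^{tA}\in S$ for $t\ge0$, at zero cost. We write $\operatorname{ent}(\Phi)$ for the sum of $\ln|z|$ over the eigenvalues $z$ of $\Phi$ with $|z|>1$.

When $\lambda_k>\lambda_{k+1}$, let $E_k$ and $F_k$ be the real invariant subspaces of $A$ belonging to $\mu_1,\dots,\mu_k$ and to $\mu_{k+1},\dots,\mu_n$.

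**Definition 2.** An index $0<k<n$ is *protected* if $\lambda_k>\lambda_{k+1}$ and $\Phi E_k\cap F_k=\{0\}$ for all $\Phi\in S$. It is *uniformly protected* if, in addition, the angle between $\Phi E_k$ and $F_k$ is bounded away from zero on $S$. The indices $0$ and $n$ count as uniformly protected, with $E_n=\mathbb R^n$.

## III. The critical rate of generic plants

The next two lemmas need only Assumption 1.

**Lemma 2.** Let $H\ge0$. Suppose that for every large $t$ there is a loop with duration $t+O(1)$, cost $O(1)$ and $\operatorname{ent}(\Phi)\le Ht+O(1)$, and that these loops lie in one compact subset of $Q$. Then $J(R,M)=O(1/\ln(1/M))$ whenever $C(R)>H$. Without any hypothesis on loops, $J(R,M)=O(M^2)$ whenever $C(R)>h$.

**Lemma 3.** If $k$ is uniformly protected and $C(R)<\Lambda_k$, then $J(R,0)>0$.

To make these bounds meet, we ask that the nonlinearity couple every pair of modes. Let $A'(\xi,\nu)$ be the derivative of the matrix $\partial_xf$ at the origin in the direction $(x,u)=(\xi,\nu)$, extended complex-linearly. Let $\ell_i$ and $r_i$ be left and right eigenvectors of $A$ for $\mu_i$.

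**Assumption 2.** The $n^2$ numbers $\mu_i$ and $s_{ij}=\mu_i-\mu_j$, $i\ne j$, are distinct. For all $i\neq j$, the linear form
$$\nu\mapsto \ell_i\,A'\big((s_{ij}I-A)^{-1}B\nu,\ \nu\big)\,r_j \tag{3}$$
on $\mathbb C^m$ is not zero.

The first condition excludes the zero set of a nonzero polynomial in $A$. Given $A$ and $B$, the second excludes finitely many proper subspaces of second derivatives. Hence Assumption 2 holds on an open and dense set of first and second derivatives of $f$ at the origin.

**Theorem 1.** Under Assumptions 1 and 2, for every safe set $Q$, the critical rate is
$$H=\max\{\Lambda_k:\ k\text{ is protected}\}. \tag{4}$$
Moreover, $J(R,M)=O(1/\ln(1/M))$ whenever $C(R)>H$.

**Remark 1.** As $Q$ and $U$ grow, indices can only lose their protection. The critical rate therefore descends in at most $n-1$ jumps, between $h$ and $\max\{0,\operatorname{tr}A\}$. For small $Q$ and $U$, invariant cones protect every spectral gap, and (4) gives the entropy rate. A single trajectory suffices to certify that an index has lost its protection.

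**Remark 2.** Let $n=2$, and suppose a loop visits a controlled equilibrium with nonreal eigenvalues. Waiting there turns each line through all directions. The index 1 is then unprotected, and under Assumption 2 we get $H=\max\{0,\operatorname{tr}A\}$. An example satisfying Assumption 2 is a torque-driven pendulum held at an angle strictly between the upright and the horizontal.

## IV. Extension to Hamiltonian systems

Frictionless mechanical plants often violate Assumption 2. Their eigenvalues come in opposite pairs, and symmetry may cancel their second derivatives. For these plants we use a different hypothesis. Let $\mathbb J$ be the standard symplectic matrix.

**Assumption 3.** We have $f(x,u,0)=\mathbb J\nabla_x\mathcal E(x,u)$, with $\mathcal E$ real analytic on $\mathbb R^n\times\mathbb R^m$. There is an equilibrium $(x_r,u_r)\in Q\times\operatorname{int}U$ at which $\nabla_x^2\mathcal E$ is positive definite and the linearization is controllable. Some loop visits $x_r$.

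For a chain of links, the natural choice of $x_r$ is the hanging position. The last condition then says that the chain can be lowered and swung up again within $Q$.

**Theorem 2.** Under Assumptions 1 and 3, the critical rate is zero. For every $R>0$ and every delay bound $\gamma$, we have $J(R,M)=O(1/\ln(1/M))$.

Consider the pendulum of [1], with friction included in the disturbance:
$$\ddot\phi=\lambda^2\sin\phi+\beta u+w,\qquad |u|\le\bar u,\qquad Q=\{|\phi|<r,\ |\dot\phi|<\Omega\}. \tag{5}$$

**Corollary 1.** Suppose $\beta\bar u>\lambda^2$, so that the thrust can hold the arm horizontal. The critical rate of (5) is $\lambda$ if $r\le\pi/2$, and zero if $r>\pi/2$.

**Remark 3.** The experiments in [1] keep $|\phi|$ below 0.2 radians, so the entropy rate is the correct baseline for them. With their values $\lambda=7.32$ and $\gamma=0.006$, the limit $C^{-1}(\lambda)$ is about 1.1 bits per second. This figure concerns $M\to0$ and is not a prediction for the prototype.

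## V. The cost of operating below the entropy rate

The excursions must recur before the disturbance is amplified to a fixed size, which takes a time of order $\ln(1/M)$. No other scheme improves on the order of the resulting cost.

**Theorem 3.** Suppose Assumption 1 holds, $(A,D)$ is controllable and $C(R)<h$. Then there is $c>0$ such that $J(R,M)\ge c/\ln(1/M)$ for all small $M>0$.

Thus, for a plant covered by Theorem 1 or Theorem 2, with $(A,D)$ controllable and critical rate $H$, there are three regimes as $M\to0$:

| Information rate | Optimal cost $J(R,M)$ |
|---|---|
| $C(R)<H$ | bounded away from zero |
| $H<C(R)<h$ | $\Theta(1/\ln(1/M))$ |
| $C(R)>h$ | $O(M^2)$ |

For a linear plant the middle regime is empty, since every spectral gap is uniformly protected.

## VI. Future work

We have not treated the boundary cases $C(R)=H$ and $C(R)=h$, or identified the constant in the middle regime. Another question is whether (4) survives when the dynamics preserve a geometric structure but no stable rest position is accessible. An experiment in the middle regime would require very small disturbances, as Theorem 3 shows.

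## Appendix

### A. Notation and standard facts

The $k$th exterior power of $X$ is $\wedge^kX$. Its norm is the product of the $k$ largest singular values of $X$. The letter $c$ denotes positive constants that may change from line to line. We modify $f$ away from $\overline Q$ so that it has compact support in $x$, and let $L$ bound $\|\partial_xf\|$ for $u\in U$ and $|w|\le1$.

A family of loops is *bounded* if the durations are bounded and the trajectories lie in one compact subset of $Q$. The costs, matrices and inverse matrices of such a family are bounded.

*Local steering.* Let $(\bar x,\bar u)\in Q\times\operatorname{int}U$ be an equilibrium with controllable linearization, and let $t_0,\eta>0$. Any two states sufficiently close to $\bar x$ can be joined in time $t_0$, using a piecewise constant input, with $(x,u)$ within $\eta$ of $(\bar x,\bar u)$. This follows from the inverse function theorem.

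We fix $r_0$ so small that every initial state can be reached from the origin within $Q$. We also require that, after $2\gamma$ seconds with $u=w=0$, it can be steered to the origin in one second, all within a fixed compact subset of $Q$.

*Quiet blocks.* Given $p,c_0>0$, call a time interval of length $p$ *quiet* if its cost is at most $c_0$. The speed of the state is bounded. Hence, for fixed $p$ and as $c_0,M\to0$, the state tends to zero uniformly on quiet blocks, and the input tends to zero in $L^1$. In particular, the matrix of a quiet block tends to $e^{pA}$.

### B. Proof of Lemma 1

(a) At most one packet is sent in each slot $[j\gamma,(j+1)\gamma)$. The control is therefore determined by $N=T/\gamma$ binary strings, some possibly empty. There are $2^j\binom{N+j-1}{j}$ such lists of total length $j$. With $b=\lfloor RT\rfloor$, their sum over $j\le b$ is at most $2^b\binom{N+b}{b}\le e^{C(R)T}$.

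(b) Transmit only at multiples of $\gamma+\alpha$, with $\alpha>0$. The arrival time then identifies the slot. Use all lists of $\lfloor T/(\gamma+\alpha)\rfloor$ strings of total length $\lfloor RT\rfloor$. By Stirling's formula, their exponential growth rate is (2) with $\gamma+\alpha$ in place of $\gamma$. Take $\alpha$ small. ∎

### C. Proof of Lemma 2

Take one of the loops, with duration $T$ and matrix $\Phi$. A *frame* consists of $N$ repetitions of its input, followed by one second reserved for a correction. The frame has length $\tau=NT+1$ and nominal matrix $\Psi=e^A\Phi^N$.

Schur triangularization shows that a $d\times d$ matrix $X$ with spectral radius $\varrho$ satisfies
$$\|X^N\|\le c_dN^d\max\{1,\|X\|\}^d\max\{1,\varrho\}^N .$$
Apply this to $X=\wedge^k\Phi$, for which $\|X\|\le e^{nLT}$. We obtain
$$\ln\max_{0\le k\le n}\|\wedge^k\Psi\|\le N\operatorname{ent}(\Phi)+c(T+\ln N),$$
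with $c$ independent of $N$ and $T$. Fix $C'\in(H,C(R))$, and then fix $N$ with $H+c/N<C'$.

The image under $\Psi$ of a ball of radius $\rho$ is covered by $c_n\max_k\|\wedge^k\Psi\|$ balls of radius $\rho/2$ centered in that image. For large $T$, this number is at most $e^{C'NT}$.

Suppose $|x|\le\rho$ at the start of a frame. During the first $NT$ seconds, the sensor uses Lemma 1(b) to send the index of a ball containing $\Psi x$. Let $-v$ be its center. In the last second the controller applies
$$u(s)=B^\top e^{(1-s)A^\top}W^{-1}v,\qquad W=\int_0^1e^{sA}BB^\top e^{sA^\top}ds .$$
To first order, this adds $v$ to the final state $x^+$.

By Taylor's formula and Gronwall's inequality, there is a constant $c_1$ such that the following holds with $K=e^{c_1\tau}$, provided $K(\rho+M)$ is small. State and input deviate from their nominal values by at most $K(\rho+M)$, and
$$|x^+-\Psi x-v|\le K(\rho^2+M).$$
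Choose the loop so that $K\le M^{-1/4}$ and $\tau\ge c\ln(1/M)$. Put $\rho=4KM$. For small $M$ we have $K\rho^2\le\rho/4$, and therefore
$$|x^+|\le\rho/2+\rho/4+\rho/4=\rho .$$
The frame can thus be repeated forever. The deviations are at most $5\sqrt M$, so the state stays in $Q$ and the correction stays in $U$. The payload rate is at most $R$, and the average cost is $O(1/\tau)+O(M)$.

To start the scheme, the sensor sends one packet describing $x(0)$ to accuracy $M$. The controller waits $2\gamma$ seconds and then steers the described state to the origin. The remaining error is at most $cM$, which is at most $\rho$ if $c_1$ is large enough. This packet does not affect $R_s$.

For the last assertion, use the loop that rests at the origin for a fixed large time $T$. Its cost is zero and $\operatorname{ent}(e^{TA})=hT$. Now $K$ is constant, so all deviations are $O(M)$. ∎

### D. Proof of Lemma 3

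For a map on $(0,1)^k$, let $\|g\|_r$ be the largest supremum norm of its derivatives of orders $1,\dots,r$. We use the following result.

*Yomdin–Gromov lemma [22].* Let $g:(0,1)^k\to\mathbb R^n$ be $C^r$ with $\|g\|_r\le K$, where $K\ge1$. The part of its image in the closed unit ball is covered by the images of at most $c(r,n)K^{k/r}$ maps $\sigma:(0,1)^k\to\mathbb R^n$ with $\|\sigma\|_r\le1$.

Choose $R'>R$ and $\eta>0$ with $C(R')+3\eta<\Lambda_k$. Set $w=0$. Divide $[0,T]$ into $N$ blocks of length $p$, a multiple of $\gamma$. For a fixed input, let $\varphi_t$ be the flow. The constants will be chosen in the order $r,p,\delta,c_0,\varepsilon$.

Call a trajectory *good* if it starts within $r_0$ of the origin, stays in $Q$, and has cost at most $\varepsilon T$ on $[0,T]$. At most $\varepsilon T/c_0$ of its blocks are not quiet.

*Step 1: good trajectories expand volume.* Join the origin to $x(0)$ by a trajectory with matrix $X_0$, and put $V_j=D\varphi_{jp}X_0E_k$.

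Suppose the block starting at $jp$ is quiet. By local steering, we can return from $x(jp)$ to the origin with a matrix close to $e^A$. This closes a loop. Uniform protection then bounds the angle between $V_j$ and $F_k$ from below, independently of $p$, once $c_0$ is small.

Projecting onto $E_k$ along $F_k$, we see that this block multiplies $k$-volume in $V_j$ by at least $c\,e^{p\Lambda_k}$, with $c$ independent of $p$. Any other block multiplies it by at least $e^{-nLp}$. For large $p$ and small $\varepsilon$, it follows that
$$\|\wedge^kD\varphi_T\|\ge e^{(\Lambda_k-\eta)T}. \tag{6}$$

*Step 2: trajectories that stay together have small total expansion.* Fix an input, points $y_1,\dots,y_N$, and $y_0=0$. Let $\mathcal C$ be an open cube of admissible initial states, centered at $0$, with side at most $\delta$. Let $\mathcal B$ be the set of points of $\mathcal C$ whose trajectories are good and satisfy $|x(jp)-y_j|\le\delta$ for all $j$.

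Let $F_j$ be the flow map of the $j$th block, and rescale it as
$$\tilde F_j(v)=\big(F_j(y_{j-1}+\delta v)-y_j\big)/\delta .$$
For small $\delta$, depending on $p$ and $r$ but not on the input, all derivatives of $\tilde F_j$ of orders $1,\dots,r$ are bounded by $e^{Lp}$. Thus $\|\sigma\|_r\le1$ implies $\|\tilde F_j\circ\sigma\|_r\le c_re^{Lp}$.

Start from a $k$-dimensional coordinate slice of $\mathcal C$ and apply the lemma once per block. Each block multiplies the number of covering maps by at most $c'(r,n)e^{nLp/r}$. This is at most $e^{\eta p}$ when $r$, and then $p$, are large. So the image under $\varphi_T$ of the part of $\mathcal B$ in the slice has $k$-dimensional measure at most $e^{\eta T}$.

Since $\varphi_T$ is injective, the area formula and Fubini's theorem, summed over the coordinate $k$-planes, give
$$\int_{\mathcal B}\|\wedge^kD\varphi_T\|\,dx\le c\,e^{\eta T}.$$
Together with (6), this yields
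$$\operatorname{vol}\mathcal B\le c\,e^{(2\eta-\Lambda_k)T}. \tag{7}$$

*Step 3: counting.* For a good trajectory, take $y_j=0$ after each quiet block. After any other block, take $y_j$ from a fixed finite $\delta$-net of $Q$. For small $\varepsilon$, at most $e^{\eta T}$ sequences $(y_j)$ arise.

Suppose a scheme of rate at most $R$ achieves a cost below $\varepsilon$. Use the delays of Lemma 1(a). By countable subadditivity, there are $T_0$ and a subset of $\mathcal C$ of positive outer measure on which, for all $T\ge T_0$, the trajectory is good and at most $R'T$ bits are sent.

By Lemma 1(a), this subset is covered by $e^{(C(R')+\eta)T}$ sets $\mathcal B$. By (7), their total volume tends to zero as $T\to\infty$, a contradiction. Hence $J(R,0)\ge\varepsilon$. ∎

### E. Proof of Theorem 1

Assumption 2 implies that $A$ has simple eigenvalues. It also implies that two of them have equal real parts only if they are conjugate. Otherwise $\mu_i-\mu_j=\bar\mu_j-\bar\mu_i$ would be a forbidden coincidence.

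*Step 1: small loops.* We claim that for $g$ near $I$ there are loops with matrices
$$\Phi_g=z(g)\,g,\qquad z(g)A=Az(g),\qquad z(I)=e^A, \tag{8}$$
depending continuously on $g$.

Linearize on $[0,1]$ at the zero input, in the direction of an input $\nu$. The state variation solves $\dot\xi=A\xi+B\nu$ with $\xi(0)=0$. The variation of the matrix is $e^AY$, where
$$Y=\int_0^1e^{-tA}A'(\xi(t),\nu(t))\,e^{tA}\,dt .$$
Write $\hat\nu(s)=\int_0^1e^{-st}\nu(t)\,dt$. If $\hat\nu(\mu_i)=0$ for all $i$, then $\xi(1)=0$ and $\hat\xi(s)=(sI-A)^{-1}B\hat\nu(s)$. In that case $\ell_iYr_j$ is the form (3) evaluated at $\hat\nu(s_{ij})$.

The values of $\hat\nu$ at finitely many distinct points can be prescribed freely, subject to conjugation symmetry. So we can match the off-diagonal entries, in the eigenbasis of $A$, of any real matrix while keeping $\xi(1)=0$. By controllability, $\xi(1)$ can also be prescribed.

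The variation of $\Phi^{-1}A\Phi$ is $[A,Y]$. Hence, on a suitable finite-dimensional space of inputs, the map $u\mapsto(x(1),\Phi^{-1}A\Phi)$ is a submersion at $0$ into the product of $\mathbb R^n$ and the conjugacy class of $A$. A local section gives loops with $\Phi_g^{-1}A\Phi_g=g^{-1}Ag$, which is (8).

*Step 2: the converse.* Suppose $k$ is protected, but $\Phi E_k$ makes arbitrarily small angles with $F_k$. Then for some $\Phi\in S$ and some $g$ near $I$, the subspace $g\Phi E_k$ meets $F_k$ nontrivially. Since $z(g)$ preserves $F_k$, so does $\Phi_g\Phi E_k$, a contradiction.

Thus every protected index is uniformly protected. Lemma 3 gives $J(R,0)>0$ when $C(R)<H$. It remains to construct the loops required by Lemma 2.

*Step 3: an open set of loop matrices.* Let $\mathfrak g$ be the span of $I$ and the matrices $\Phi A\Phi^{-1}$, $\Phi\in S$. It is invariant under conjugation by $S$ and, being finite-dimensional, by $S^{-1}$. It is therefore invariant under conjugation by $\Phi e^{tA}\Phi^{-1}$, and so it is a Lie algebra.

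By (8), $\mathfrak g$ contains $g^{-1}Ag$ for $g$ near $I$, and hence every commutator $[A,Y]$. After complexification, these commutators span the off-diagonal matrices in the eigenbasis, which generate $\mathfrak{sl}_n$. So $\mathfrak g=\mathfrak{gl}_n(\mathbb R)$.

Consider all maps
$$X(t_0,\dots,t_q)=e^{t_0}\Phi_1e^{t_1A}\cdots\Phi_qe^{t_qA},\qquad \Phi_i\in S,\quad t_1,\dots,t_q>0 .$$
Choose a map and a point at which the rank is maximal, and let $V$ be the image of $X^{-1}dX$ there. Appending a factor $\Phi e^{tA}$ cannot increase the rank, so $A\in\Phi^{-1}V\Phi$ for every $\Phi\in S$. Thus $V\supset\mathfrak g$, and the map is a submersion at that point.

Let $S^\circ$ be the set of matrices having a neighborhood that consists of positive multiples of matrices from one bounded family of loops. We have shown that $S^\circ$ is nonempty. It is an open semigroup, stable under multiplication by $S$ on either side.

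A Zariski-dense subsemigroup of $SL_n(\mathbb R)$ contains a matrix whose eigenvalues have distinct moduli [23]. Applying this to $S^\circ\cap SL_n(\mathbb R)$ gives such a matrix $Z\in S^\circ$. From now on, use a basis in which $Z$ is diagonal with decreasing moduli. Let $\det_j$ denote the $j$th leading principal minor in this basis.

*Step 4: removing triangular factors.* Every invertible matrix can be written as $g=n_-Pn_+$. Here $n_-$ and $n_+$ are lower and upper unitriangular, and $P$ is monomial, meaning that it has one nonzero entry in each row and column. Also $\det_jg=\det_jP$ for all $j$.

As $q\to\infty$, both $Z^qn_-^{-1}Z^{-q}$ and $Z^{-q}n_+^{-1}Z^q$ tend to $I$, uniformly for bounded $n_\pm$. Write
$$Z^{q+1}n_-^{-1}=Z\,(Z^qn_-^{-1}Z^{-q})\,Z^q,\qquad n_+^{-1}Z^{q+1}=Z^q\,(Z^{-q}n_+^{-1}Z^q)\,Z .$$
Since $Z\in S^\circ$, for a fixed large $q$ both matrices are positive multiples of matrices from a bounded family of loops. Comparing determinants shows that the multiples are bounded above and below.

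Consequently, a loop with matrix $n_-Pn_+$ can be extended at both ends to a loop with matrix
$$\kappa\,Z^{q+1}PZ^{q+1},\qquad \kappa>0. \tag{9}$$
For bounded $n_\pm$, the added loops form a bounded family and $|\ln\kappa|$ is bounded.

*Step 5: making a long hold diagonal.* Let $e_{[j]}=e_1\wedge\dots\wedge e_j$. For a nonzero real or complex operator $Y_j$ on the $j$th exterior power, the function
$$(g',g'')\mapsto\big\langle e_{[j]},(\wedge^jg')\,Y_j\,(\wedge^jg'')\,e_{[j]}\big\rangle \tag{10}$$
is a nonzero polynomial, because decomposable vectors span. It is homogeneous in each argument. Since $S^\circ\neq\emptyset$, no finite product of such functions vanishes identically on $S\times S$.

The tuples $(Y_1,\dots,Y_n)$ of unit norm form a compact set. So there are finitely many pairs in $S\times S$ and a constant $c>0$ such that, for each tuple, one of these pairs makes all $n$ functions (10) at least $c$ in modulus.

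Apply this to the normalized operators $\wedge^je^{tA}$, whose norms are comparable to $e^{t\Lambda_j}$. For each $t$ we obtain $g=g'e^{tA}g''\in S$ such that $|\det_jg|$ and $\|\wedge^jg\|$ are both comparable to $e^{t\Lambda_j}$, for every $j$.

Gaussian elimination gives $g=n_-Pn_+$ with $P$ diagonal and $P_{jj}=\det_jg/\det_{j-1}g$. The entries of $n_\pm$ are ratios of $j\times j$ minors of $g$ to $\det_jg$, so they are bounded. By (9), there is a loop with duration $t+O(1)$, cost $O(1)$ and diagonal matrix $d_t$ satisfying
$$\ln|(d_t)_{jj}|=t\lambda_j+O(1). \tag{11}$$

*Step 6: an unprotected index gives a transposition.* Let $k$ be unprotected. We first show that $\det_k$ vanishes somewhere on $S$.

Suppose $\lambda_k=\lambda_{k+1}$. The dominant eigenvalues of the generator of $\wedge^ke^{tA}$ are then $\Lambda_k\pm i\omega$, with $\omega\neq0$. Apply (10) to the spectral projection of one of them. For suitable $g',g''\in S$,
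$$e^{-t\Lambda_k}\det\nolimits_k(g'e^{tA}g'')=\operatorname{Re}(ae^{i\omega t})+o(1),\qquad a\ne0 .$$
This function of $t$ changes sign, so it has a zero.

Suppose instead that $\lambda_k>\lambda_{k+1}$. Let $\Delta(\Phi)$ be the determinant of the $E_k\to E_k$ block of $\Phi$ in the splitting $E_k\oplus F_k$. Since $k$ is unprotected, $\Delta(\Phi)=0$ for some $\Phi\in S$.

As $g$ varies near $I$, the corresponding block of $g\Phi$ covers a neighborhood of a singular matrix. So $\Delta(g\Phi)$ takes both signs. By (8), the same holds for $\Delta(\Phi_g\Phi)=\det(z(g)|_{E_k})\,\Delta(g\Phi)$. There is therefore a continuous path $\Phi_s$ in $S$ with opposite signs of $\Delta$ at its ends. For suitable $g',g''\in S$, (10) gives
$$e^{-2t\Lambda_k}\det\nolimits_k\big(g'e^{tA}\Phi_se^{tA}g''\big)\to a\,\Delta(\Phi_s),\qquad a\ne0 .$$
For large $t$, the left side vanishes at some $s$.

In both cases, multiplying by $Z$ gives a zero of $\det_k$ in the open set $S^\circ$. Perturb it so that its leading $k\times k$ block has rank $k-1$. Near this point, the zero set of $\det_k$ is a smooth hypersurface. The polynomial $\det_k$ is irreducible and divides no other $\det_j$. So this hypersurface contains a point of $S^\circ$ at which $\det_j\ne0$ for all $j\neq k$.

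The permutation of the monomial factor of this point preserves $\{1,\dots,j\}$ for every $j\ne k$, but not for $j=k$. It is therefore the transposition $(k,k+1)$. By (9), $S$ contains a monomial matrix with this permutation.

*Step 7: conclusion.* The protected indices cut $\{1,\dots,n\}$ into intervals $\mathcal I$. Multiplying the matrices from Step 6, we obtain a fixed monomial matrix $P\in S$ that permutes each interval cyclically.

By (11), the eigenvalues of $Pd_t$ belonging to $\mathcal I$ all have log-modulus
$$\frac{t}{|\mathcal I|}\sum_{j\in\mathcal I}\lambda_j+O(1).$$
The intervals with positive sums come first, so
$$\operatorname{ent}(Pd_t)=t\sum_{\mathcal I}\max\Big\{0,\sum_{j\in\mathcal I}\lambda_j\Big\}+O(1)=Ht+O(1).$$
These loops consist of a hold at the origin and pieces from a bounded family. Lemma 2 applies. ∎

### F. Proof of Theorem 2

We work with loops based at $x_r$ that have piecewise constant inputs. By approximation and local steering, there are such trajectories in $Q$ from $x_r$ to $0$ and back. Let $X_t$ be the matrix of this round trip with a hold of length $t$ at the origin.

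*Step 1: the group of loop matrices.* On $\mathbb R^n\times GL_n(\mathbb R)$, consider the analytic vector fields
$$(x,X)\mapsto\big(f(x,u,0),\ \partial_xf(x,u,0)X\big),\qquad u\in\mathbb R^m .$$
Let $\mathcal O$ be their orbit through $(x_r,I)$, with both directions of time allowed. By the Nagano–Sussmann orbit theorem [24], $\mathcal O$ is an immersed submanifold whose tangent spaces are spanned by iterated brackets of these fields. By analyticity in $u$, the fields with $u$ near $u_r$ suffice.

Controllability of the linearization makes the projection $\mathcal O\to\mathbb R^n$ a submersion along the fiber over $x_r$. Right translations in $X$ permute the orbits. Hence
$$\Gamma=\{X:(x_r,X)\in\mathcal O\}$$
is a Lie subgroup of $GL_n(\mathbb R)$, not necessarily closed. It contains all our loop matrices. Its identity component $G$ is normal in $\Gamma$, and $X_t\in GX_0$ by continuity in $t$.

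*Step 2: short loops.* Take a trajectory of short duration $s$ with $(x,u)$ close to $(x_r,u_r)$. Its matrix is symplectic and equals $\exp(s\mathbb JP)$, with $P$ symmetric and close to $\nabla_x^2\mathcal E(x_r,u_r)$. The matrix preserves the positive definite form $P$. So all its positive and negative powers are bounded.

Krener's theorem [24] states that, when the brackets span the tangent space, the set reachable in arbitrarily short positive time has nonempty interior. Apply it in $\mathcal O$, with inputs near $u_r$. Choose an interior point and return its first component to $x_r$ by local steering.

The lifted flow of this fixed return input is a local diffeomorphism of $\mathcal O$. Intersecting its image with the fiber, we obtain a nonempty open set $\mathcal W\subset G$ of matrices of short loops. These loops form a bounded family, and each of their matrices has bounded powers.

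*Step 3: structure of the group.* Choose a basis adapted to a composition series of $\mathbb R^n$ under $\Gamma$. Let $\hat X$ be the block-diagonal part of $X\in\Gamma$. The map $X\mapsto\hat X$ is a homomorphism and preserves eigenvalues.

The group $\hat\Gamma$ is completely reducible. By Clifford's theorem, so is its normal subgroup $\hat G$. The Lie algebra of $\hat G$ is therefore $\mathfrak z\oplus\mathfrak s$, where $\mathfrak s$ is semisimple and $\mathfrak z$ is central and diagonalizable over $\mathbb C$ [25].

Each joint eigenspace of $\mathfrak z$ is invariant under $\hat G$. The determinant on it has modulus one on $\mathcal W$, and hence on the connected group $G$. So $\exp\mathfrak z$ is bounded.

Let $\pi:\Gamma\to\operatorname{Aut}\mathfrak s$ be conjugation by $\hat X$. It maps $G$ openly onto $\operatorname{Int}\mathfrak s$, a closed subgroup of finite index in $\operatorname{Aut}\mathfrak s$. A connected semisimple matrix group has finite center. It follows that
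$$\{\hat X:\ X\in G,\ \pi(X)=1\}\ \text{ is bounded.} \tag{12}$$

*Step 4: short loops generate every inner automorphism.* Take $y\in\pi(\mathcal W)$. Its powers lie in a compact group, so $y^{-j}$ returns arbitrarily close to $y$ as $j\to\infty$. Thus $y^j\pi(\mathcal W)$ is a neighborhood of the identity for some $j\ge1$.

The powers of this neighborhood exhaust the connected group $\operatorname{Int}\mathfrak s$. Hence each compact subset of $\operatorname{Int}\mathfrak s$ is realized by a bounded family of loops with matrices in $G$.

*Step 5: cancelling the holds.* Fix $q\ge1$ with $\pi(X_0^q)\in\operatorname{Int}\mathfrak s$, and put $X_t'=X_tX_0^{q-1}$. The Cartan decomposition [25] gives
$$\pi(X_t')=k_1\exp(Y_t)\,k_2 .$$
Here $k_1,k_2$ lie in a fixed maximal compact subgroup $\mathcal K$, and $Y_t$ lies in a fixed maximal split abelian subalgebra $\mathfrak a$.

The restricted Weyl group $\mathsf W$ is finite, has representatives in $\mathcal K$, and fixes no nonzero vector of $\mathfrak a$. In particular, $\sum_{\omega\in\mathsf W}\omega Y_t=0$. By Step 4, there are loop matrices $\alpha_\omega,\beta_\omega\in G$, from a bounded family independent of $t$, such that
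$$\pi(\alpha_\omega X_t'\beta_\omega)=\exp(\omega Y_t).$$
Concatenate these loops and let
$$\Phi_t=\prod_{\omega\in\mathsf W}\alpha_\omega X_t'\beta_\omega .$$
Then $\pi(\Phi_t)=1$, and $\Phi_t$ lies in the fixed coset $GX_0^{q|\mathsf W|}$. By (12), $\hat\Phi_t$ is bounded in $t$. Hence $\operatorname{ent}(\Phi_t)=O(1)$.

This loop has duration $|\mathsf W|t+O(1)$ and cost $O(1)$. Starting it at one of its visits to the origin only conjugates its matrix. After rescaling $t$, Lemma 2 applies with $H=0$. ∎

### G. Proof of Corollary 1

Here $h=\lambda$. Along any trajectory, a variation $y$ of the angle satisfies $\ddot y=\lambda^2\cos\phi\;y$. Its slope $s=\dot y/y$ therefore obeys
$$\dot s=\lambda^2\cos\phi-s^2 .$$
If $r\le\pi/2$, the interval $[0,\lambda]$ is forward invariant. The lines $E_1$ and $F_1$ have slopes $\lambda$ and $-\lambda$, so the index 1 is uniformly protected. Lemma 3 and the last assertion of Lemma 2 give $H=\lambda$.

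If $r>\pi/2$, take $\mathcal E=\dot\phi^2/2+\lambda^2\cos\phi-\beta u\phi$, and choose $\phi_r$ with $\pi/2<\phi_r<\min\{r,\pi\}$. The Hessian is positive definite at $(\phi_r,0)$. Each state $(\phi,0)$ with $0\le\phi\le\phi_r$ is an equilibrium for an interior input and has controllable linearization. Finitely many local steering moves therefore join the origin to $(\phi_r,0)$ and back. Theorem 2 applies. ∎

### H. Proof of Theorem 3

Let $E$ be the unstable subspace of $A$, of dimension $k$, and let $F$ be the complementary invariant subspace. Use the norm $|z|=\max\{|z_E|,|z_F|\}$. Choose $R'>R$ with $C(R')<h$.

Choose a block length $p\ge1$ that is a multiple of $\gamma$. Let $m_E$ be the least expansion factor of $e^{pA}$ on $E$, and let $m_F$ be its norm on $F$. For large $p$, and then a large integer $q$,
$$m_E\ge2m_F+6,\qquad q\,(hp-k\ln5)>(q+1)\,p\,C(R'). \tag{13}$$

*Step 1: disturbance digits.* Since $(A,D)$ is controllable, there is a linear map $v\mapsto w_v$ from $E$ to disturbances supported in $[0,1]$, with $\int_0^1e^{-tA}Dw_v\,dt=v$. For a suitable constant $c$, we have $|w_v|\le M$ whenever $|v|\le a:=cM$.

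Let $\mathcal V$ be a maximal subset of $\{v\in E:|v|\le a\}$ whose images under $e^{pA}$ are $5a$-separated. Comparing volumes gives $|\mathcal V|\ge5^{-k}e^{hp}$.

*Step 2: different digits separate trajectories.* Consider two trajectories with the same input, both quiet on a block, and driven there by $w_v$ and $w_{v'}$. Their difference satisfies a linear equation whose coefficients are close to $(A,D)$ in $L^1$. For small $c_0$ and $M$, its initial and final values satisfy
$$\big|z^+-e^{pA}(z+v-v')\big|\le\tfrac14\big(|z|+|v-v'|\big). \tag{14}$$
If $z=0$ and $v,v'$ are distinct elements of $\mathcal V$, then (14) places $z^+$ in the set
$$\{z:\ |z_E|\ge4a,\ |z_F|\le|z_E|\}.$$
If $z$ is already in this set and $|v|,|v'|\le a$, then $|z_E+v-v'|\ge|z_E|/2$. By (13) and (14),
$$|z_E^+|\ge(m_F+2)|z_E|,\qquad |z_F^+|\le(m_F+1)|z_E| .$$
So the difference remains in the set and at least doubles in each block.

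Put $N=\lceil\log_2(1/a)\rceil$. For small $c_0$, quiet trajectories have $|x|\le1$. The two trajectories therefore cannot both remain quiet for $N$ further blocks.

*Step 3: each window is costly in bits or in state.* A *window* consists of $qN$ blocks carrying digits from $\mathcal V$, followed by $N$ blocks without disturbance. Its length is $\tau=(q+1)Np$. Fix a scheme, use the delays of Lemma 1(a), and fix the past before the window.

Suppose that every digit string leads to at most $R'\tau$ bits and to a cost of at most $c_0$ in the window. By (13), $|\mathcal V|^{qN}>e^{C(R')\tau}$. So two strings produce the same input. Their trajectories agree until the first differing digit, and both are quiet in every block. This contradicts Step 2.

We can therefore choose the digits, window after window, so that each window uses more than $R'\tau$ bits or has cost above $c_0$. Since $R_s\le R$, windows of the first kind have upper density at most $R/R'$. The average cost is thus at least
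$$\Big(1-\frac{R}{R'}\Big)\frac{c_0}{\tau}\ \ge\ \frac{c}{\ln(1/M)},$$
because $p$, $q$ and $c_0$ do not depend on $M$. ∎
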